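# Exponential Cost of Exact Unit-by-Unit Mapping of Cubics to the Multi-layer Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalakrishnan, Jiang, Chen and Manry map a cubic in $N$ inputs to a sparse perceptron with $N(N+1)/2$ hidden units and one weight per coefficient. We study all sparse networks of cubes that have one trainable weight per coefficient and can be solved rationally, one unit at a time. Such a network needs at least $N(N+1)/2$ units. With exactly this many, the least common denominator of its formulas has degree at least $2^{N+2}-N^2-3N-4$, and the original wiring attains this bound. Some line of real cubics then contains at least that many isolated cubics that the network cannot realize. For the original wiring and large $N$, there are integer cubics with coefficients at most $6N^3$ whose exact weights have exponential bit length. Within the same class of networks, polynomial degree requires $\Omega(N^2/\log^2N)$ extra units. When $N$ is a power of two, $o(N^2)$ extra units give subexponential degree.

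## I. Introduction

Gopalakrishnan et al. [1] store patterns in a multi-layer perceptron (MLP) by fitting a cubic Gabor polynomial and solving for the hidden units in a fixed order. The network has as many weights as the polynomial has coefficients. The same representation appears in Reznick [2, Theorem 1.4], who proves constructively that a general complex cubic form is uniquely a sum of cubes of linear forms, one in each run of consecutive variables.

For quadratics, the corresponding procedure is Gaussian elimination. Its intermediate values are ratios of minors, so their degrees and bit lengths are polynomially bounded [3,4]. We show that both bounds fail for cubics. We find the exact degree, and prove that no other wiring of the same size and kind lowers it. We know of no earlier superpolynomial lower bound for this mapping. Reichstein's form [5], which has about $N^2/4$ cubes, determines many units simultaneously and lies outside the class studied here.

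Our proof follows each pole from the unit that creates it to the unit that cancels it. Such cancellation is known in discrete dynamics as singularity confinement. Hietarinta and Viallet [6] showed that it can coexist with exponential degree growth, and Halburd [7] computes degrees from singularity patterns. We adapt these ideas to networks.

Section II states the bounds. Section III finds the degree of the mapping and the cubics on which it fails. Section IV treats bit length, Section V treats extra units, and Section VI gives examples. Logarithms are to base two.

## II. Bounds on Sequential Mappings

The quadratic activation coefficients and the direct connections in [1] do not affect the cubic terms. We therefore consider

$$f(\mathbf x)=\sum_{i,j,l=1}^N t_{ijl}\,x_ix_jx_l=\sum_{k=1}^{N_h}\Big(\sum_{i\in S_k}w_{ki}x_i\Big)^3, \tag{1}$$

where $N\ge2$ and $t$ is symmetric. Unit $k$ has a nonempty input set $S_k$, and all its $|S_k|$ weights are trainable. A one-input unit $bx_i^3$ of [1] is included by putting $b=w^3$.

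Let $C_k=\mathbf w_k^{\otimes3}$, so that (1) reads $t=\sum_kC_k$. A unit *produces* a monomial if its input set contains all the variables of that monomial.

We call the network *sequential* if the units can be ordered, and the cubic monomials partitioned into groups $G_k$ with $|G_k|=|S_k|$, so that:

1. each monomial of $G_k$ is produced by unit $k$ and by no later unit;
2. every entry of $C_k$ is a rational function of the entries indexed by $G_k$.

A sequential network has one weight per coefficient. Solving the groups in order expresses each $C_k$ as a rational function of $t$, homogeneous of degree one. The *mapping degree* $\Delta$ is the degree of the least common denominator of all these functions.

The *consecutive network* has one unit for each interval $\{i,\dots,j\}$, with longer intervals first. Its group for this interval consists of the monomials with smallest index $i$ and largest index $j$. This is the wiring written out for three inputs in [1], and for all $N$ in [2].

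**Lemma 1.** A sequential network has a one-input unit for each input. For each pair $e=\{i,j\}$ it has a unit with input set $S_e\supseteq e$ and group $\{x_ix_jx_l:l\in S_e\}$. All other groups consist of squarefree monomials. In particular, $N_h\ge N(N+1)/2$.

*Proof.* Every monomial belongs to the group of the last unit that produces it. Suppose the last unit containing input $i$ has $s$ inputs. Its group contains $s(s+1)/2$ multiples of $x_i$, so $s=1$.

The last unit containing both $i$ and $j$ has all the monomials $x_ix_jx_l$ on its inputs in its group, and these fill the group. Distinct pairs give distinct groups. Together these units account for every monomial that is not squarefree. ∎

In degree $P\ge4$, the last unit containing $i$ and $j$ would need a group of size at least $\binom{s+P-3}{P-2}>s$. So three is the highest degree in which sequential networks exist.

We call a sequential network *minimal* if $N_h=N(N+1)/2$. Our results are as follows.

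**Theorem 1.** Every minimal sequential network has
$$\Delta\ge 2^{N+2}-N^2-3N-4.$$
Equality holds for the consecutive network.

**Theorem 2.** For every minimal sequential network, some line of real cubic forms contains exactly $\Delta$ forms that the network cannot realize. Approximating any one of them with error tending to zero forces the weight norm to infinity.

**Theorem 3.** Let $t_{iii}=0$, and let $t_{ijl}=1$ for distinct $i,j,l$. Choose the coefficients $t_{iij}$, $i\ne j$, independently and uniformly from $\{N^3+1,\dots,2N^3\}$. For large $N$, the consecutive network realizes this cubic with unique real weights, whose cubes are rational. With probability tending to one, the reduced numerators of these cubes have at least $2^{N-1}\log N$ bits in total.

**Theorem 4.**

(a) A sequential network with $N(N+1)/2+K$ units, $K\ge1$, has
$$\Delta\ge2^{\,2N/\sqrt{27K}}-2.$$

(b) If $a\ge4$ is a power of two dividing $N$, there is a sequential network with $K\le Na^2/24$ and $\Delta\le N^{O(N/a)}$.

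## III. Mapping with a Minimal Network

### A. The Mapping Equations

In this section the network is minimal. We order the pairs as their units are ordered. The one-input units may be solved last.

**Lemma 2.** Let $e$ be a pair contained in a set of inputs $U$. Then $e$ is the first pair in $U$ if and only if $U\subseteq S_e$.

*Proof.* Suppose $U\subseteq S_e$, and let $g\subseteq U$ be a pair. Unit $g$ is the last unit containing $g$, so $e\le g$.

Conversely, suppose $e$ is first in $U$, and let $l\in U\setminus e$. The monomial of the triple $e\cup\{l\}$ belongs to the group of some pair $g$ in that triple, and the triple lies in $S_g$. By the first part, $g$ is the first pair of the triple. Hence $g=e$ and $l\in S_e$. ∎

Counting the sets of at least two inputs by their first pairs gives

$$\sum_e2^{|S_e|-2}=2^N-N-1. \tag{2}$$

For $e=\{i,j\}$, put $\mathbf u_e=w_{ei}w_{ej}\mathbf w_e$. The mapping equations are

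$$u_e(l)=t_{ijl}-\sum_{g<e}C_g(i,j,l)\quad(l\in S_e),\qquad C_e=\frac{\mathbf u_e^{\otimes3}}{u_e(i)\,u_e(j)}. \tag{3}$$

We call $u_e(i)$ and $u_e(j)$ the *pivots* of $e$.

If $|S_e|\ge3$ and $i\in e$, draw an *arrow*, labelled $(e,i)$, from $e$ to the first pair $e'$ in $S_e\setminus\{i\}$. Thus two arrows leave $e$, possibly with the same endpoint. Lemma 2 gives

$$e<e',\qquad S_e\setminus\{i\}\subseteq S_{e'}. \tag{4}$$

### B. The Degree of the Mapping

**Lemma 3.** The reduced numerators $A_{e,i}\in\mathbb Z[t]$ of the pivots are irreducible and pairwise nonproportional. Let $D_e$ be the product of the $A_{g,k}$ over all arrows $(g,k)$ ending at $e$. With suitable signs, $\mathbf M_e=D_e\mathbf u_e$ has entries in $\mathbb Z[t]$, and

$$u_e(i)=\frac{A_{e,i}}{D_e},\qquad C_e=\frac{\mathbf M_e^{\otimes3}}{A_{e,i}A_{e,j}D_e}. \tag{5}$$

*Proof.* By (3), $u_e(i)=t_{iij}-E/D$, where $D,E\in\mathbb Z[t]$ are coprime and involve only coefficients from earlier groups. Hence $A_{e,i}=Dt_{iij}-E$ is irreducible. It involves $t_{iij}$, but no other coefficient of $G_e$ and none from later groups. Distinct pivots therefore have nonproportional numerators.

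Fix a prime element $\pi$ of $\mathbb Z[t]$. Call a rational function *regular* if $\pi$ does not divide its reduced denominator. We use the following consequence of (3) repeatedly:

(∗) If $\mathbf u_g$ is regular and $\pi$ divides neither pivot numerator of $g$, then $C_g$ is regular.

If $\pi$ divides no pivot numerator, induction shows that every $\mathbf u_g$ is regular.

Now let $\pi=A_{e,i}$, where $e=\{i,j\}$. By (∗), all units before $e$ are regular, and so is $\mathbf u_e$. Write $\alpha=u_e(i)$ and $\beta=u_e(j)$. Let $\mathbf m$ be $\mathbf u_e$ with its $i$-th entry replaced by zero.

The entries $m_l$, $l\in S_e\setminus\{i\}$, are nonzero and do not involve $t_{iij}$. They and their reciprocals are therefore regular. The pivot $\alpha$ vanishes to order one at $\pi$, and

$$C_e=\frac{\mathbf m^{\otimes3}}{\alpha\beta}+\text{regular terms}. \tag{6}$$

The singular term enters $\mathbf u_g$ only if $g\subseteq S_e\setminus\{i\}$. If $|S_e|=2$, there is no such pair, and every $\mathbf u_g$ is regular.

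Otherwise let the arrow $(e,i)$ end at $e'=\{k,l\}$. By (∗), the units strictly between $e$ and $e'$ are regular. By (4), the whole support of $\mathbf m$ lies in $S_{e'}$, so

$$\mathbf u_{e'}=-\frac{m_km_l}{\alpha\beta}\,(\mathbf m+\alpha\mathbf r)$$

for a regular vector $\mathbf r$. Both pivots of $e'$ thus have simple poles at $\pi$, and its other entries have at most simple poles. Moreover,

$$C_{e'}=-\frac{m_km_l}{\alpha\beta}\cdot\frac{(\mathbf m+\alpha\mathbf r)^{\otimes3}}{(m_k+\alpha r_k)(m_l+\alpha r_l)}=-\frac{\mathbf m^{\otimes3}}{\alpha\beta}+\text{regular terms}.$$

Hence $C_e+C_{e'}$ is regular. By (3) and (∗), all later units are regular.

So $A_{e,i}$ occurs in a denominator of $\mathbf u_g$ only when the arrow $(e,i)$ ends at $g$. It then occurs exactly once in each pivot, and at most once in each other entry. Choosing the signs of the numerators in order gives (5). ∎

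*Proof of Theorem 1.* The denominators in (5) are products of distinct pivot numerators, and the one-input units introduce no new factor. Every $A_{e,i}$ does occur, since $C_e(j,j,j)=\beta^2/\alpha$. The least common denominator is therefore the product of all the $A_{e,i}$.

The pivots are homogeneous of degree one. Thus both numerators of $e$ have the same degree $d_e$, and

$$d_e=1+\sum_{(g,k)\to e}d_g,\qquad \Delta=2\sum_ed_e. \tag{7}$$

It follows that $d_e$ counts the directed paths ending at $e$, including the path of length zero.

We count the same paths by their starting points. Let $p_e$ be the number starting at $e$. If $|S_e|=2$, then $p_e=1$. Otherwise $p_e=1+p_{e'}+p_{e''}$, where by (4) each successor has at least $|S_e|-1$ inputs. Backward induction gives $p_e\ge2^{|S_e|-1}-1$. By (2),

$$\Delta=2\sum_ep_e\ge4(2^N-N-1)-N(N-1)=2^{N+2}-N^2-3N-4.$$

In the consecutive network, the arrows from $\{i,j\}$ end at $\{i+1,j\}$ and $\{i,j-1\}$. Each successor has exactly one input fewer, so equality holds. ∎

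For the consecutive network, (7) is Pascal's recurrence for $d_e+1$. Hence

$$d_{\{i,j\}}=\binom{N+1-j+i}{i}-1\qquad(i<j). \tag{8}$$

### C. Cubics That Cannot Be Mapped

*Proof of Theorem 2.* Suppose no $A_{e,i}$ vanishes at a real cubic $t$. Then (3) gives its unique real realization, with
$$\mathbf w_e=\mathbf u_e\big/\big(u_e(i)u_e(j)\big)^{1/3}.$$

Suppose instead that exactly one numerator $A_{e,i}$ vanishes. In any realization, the units before $e$ are still determined by (3). Unit $e$ would then satisfy $w_{ei}^2w_{ej}=0$ and $w_{ei}w_{ej}^2\ne0$, which is impossible. A sequence of networks converging to this cubic cannot have a subsequence with bounded weights, since a limit point would realize it.

It remains to construct the line. We choose the coefficients as affine functions of a real parameter $s$, one group at a time, maintaining two properties.

- Each numerator $A_{e,i}$ treated so far has $d_e$ simple real roots in $s$, and no two numerators share a root.
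- At every root of $A_{e,i}$, all the entries $u_e(l)$ with $l\in S_e\setminus\{i\}$ are nonzero.

Let $e'=\{k,l\}$ be the next pair, and write $A_{e',k}=Dt_{kkl}-E$ with $D=D_{e'}$. The polynomials $D(s)$ and $E(s)$ are already fixed. The first has $d_{e'}-1$ simple real roots, and the second has degree at most $d_{e'}$.

They have no common root. Indeed, a root $s_0$ of $D$ is a root of $A_{e,i}$ for one arrow $(e,i)$ ending at $e'$. Consider
$$E/D=\sum_{g<e'}C_g(k,k,l).$$
By (5), every term with $g\ne e$ is finite at $s_0$. The remaining term is $m_k^2m_l/(\alpha\beta)$, which is unbounded near $s_0$ by the second property. Since the root of $D$ is simple, $E(s_0)\ne0$.

Let $Z$ be the finite set of roots obtained so far. Choose $\sigma\notin Z$, and put $t_{kkl}=\kappa(s-\sigma)$. Then

$$A_{e',k}/\kappa=D(s)(s-\sigma)-E(s)/\kappa$$

has $d_{e'}$ simple real roots for all large $\kappa$. Each point of $Z$ is a root for at most one value of $\kappa$, so we can avoid $Z$.

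Treat the other pivot in the same way. Then give the remaining coefficients of the group constant values, avoiding the finitely many that violate the second property. This completes the induction. The coefficients $t_{iii}$ are arbitrary.

The resulting line has $\Delta$ points at which exactly one numerator vanishes. At all its other points none vanishes. ∎

## IV. Mapping Using Exact Arithmetic

A formula of high degree can have short values if its numerator and denominator acquire large common factors. We show that this rarely happens.

*Proof of Theorem 3.* Put $B=N^3$. We use the consecutive network, in which only intervals properly containing $S_e$ contribute to the sum in (3).

**Magnitudes.** For large $N$, every pivot lies in $[B/2,3B]$, and every other entry $u_e(l)$, $l\in S_e$, lies in $[1/2,2]$.

To see this, assume the bounds for the earlier units. If $S_g$ properly contains $S_e$, at most one endpoint of $S_e$ is an endpoint of $S_g$. Unit $g$ therefore contributes at most $72$ to a pivot of $e$, and at most $48/B$ to any other entry. There are fewer than $N^2$ contributions, so the bounds follow for $N\ge144$. In particular, the real weights exist and are unique, and their cubes are rational.

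Say that a unit with $N-r$ inputs has *level* $r$, for $0\le r\le N-2$. There are $r+1$ such units, and by (8) their degrees $d_e$ sum to less than $2^{r+2}$.

By (5), (7) and induction, $D_e$ and the entries of $\mathbf M_e$ on $S_e$ are positive integers at most $(3B)^{d_e}$. The product of the values $A_{e,i}$ at levels up to $r$ is a common denominator for all the $C_e$ at those levels. Its logarithm is $O(2^r\log B)$.

**Doubling.** Write $\operatorname{num}$ and $\operatorname{den}$ for the reduced numerator and denominator of a rational number. Let $H_r$ be the sum of $\log\operatorname{num}(p)$ over the pivots $p$ at level $r$. Then $H_0\ge2\log B$.

Let $p=u_{e'}(k)$ be a pivot of $e'=\{k,l\}$ at level $r+1$, and let $(e,i)$ be an arrow ending at $e'$, with $e=\{i,j\}$. Condition on all coefficients except $\tau=t_{iij}$. Then
$$u_e(i)=n/b,\qquad n=b\tau-c,$$
where $b>0$ and $c$ are fixed coprime integers. In the notation of (6), equation (3) gives

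$$p=W-\frac{z}{n},\qquad z=\frac{b\,m_k^2m_l}{\beta}.$$

Neither $z$ nor $W$ depends on $\tau$, because no unit of level at most $r$ other than $e$ does.

Put $Q=\operatorname{num}(z)\operatorname{den}(W)$. This is a positive integer with $\log Q=O(2^r\log B)$. Since $z/n=W-p$, the integer $n$ divides $Q\operatorname{den}(p)$. Hence $n/\gcd(n,Q)$ divides $\operatorname{den}(p)$.

At most two arrows end at $e'$. If there is a second, it comes from a different unit of level $r$ and gives integers $n'$ and $Q'$. Then

$$\operatorname{num}(p)\ge\operatorname{den}(p)\ge\frac{nn'}{\gcd(n,Q)\gcd(n',Q')\gcd(n,n')}.$$

For $r\le N-3$, each pivot at level $r$ contributes in this way to both pivots of its successor. Therefore

$$H_{r+1}\ge2H_r-\Lambda_r, \tag{9}$$

where $\Lambda_r$ is a sum of at most $6(r+2)$ logarithms of greatest common divisors.

**Common factors.** After conditioning, each of these divisors has the form $\gcd(b\tau-c,Q)$. Here $\gcd(b,c)=1$, the integer $Q$ is fixed, and $\log Q\le q$ for a bound $2\le q=O(2^r\log B)$. A prime power $\rho^h$ divides $b\tau-c$ with probability at most $\rho^{-h}+1/B$. Thus

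$$\mathbb E\log\gcd(b\tau-c,Q)\le\sum_{\rho\mid Q}\frac{\log\rho}{\rho-1}+\frac qB=O(\log^2q)+\frac qB.$$

In the last step, primes at most $q$ contribute $O(\log^2q)$, and larger primes contribute at most $q/(q-1)$. Summing over the levels gives

$$\mathbb E\sum_r2^{-r-1}\Lambda_r=O\Big((\log\log B)^2+\frac{N^2\log B}{B}\Big)=o(\log B).$$

By Markov's inequality, this sum is at most $\log B$ with probability tending to one. In that event, (9) gives $H_{N-2}\ge2^{N-2}\log B$.

Finally, a two-input unit with weights $v,w$ has pivots $\alpha=v^2w$ and $\beta=vw^2$. Since $\alpha^3=(v^3)^2w^3$ and $\beta^3=v^3(w^3)^2$,
$$\operatorname{num}(\alpha)\operatorname{num}(\beta)\le\operatorname{num}(v^3)\operatorname{num}(w^3).$$
The two-input units alone therefore need at least $H_{N-2}\ge2^{N-1}\log N$ bits. ∎

Moving a scale factor into an output weight does not remove the exponential growth, because it leaves the pivots unchanged.

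## V. Mapping Using Extra Units

### A. Lower Bound

*Proof of Theorem 4(a).* By Lemma 1, the groups of the $K$ extra units contain at most $KN$ monomials, each given by a triple of distinct inputs. We apply the deletion argument of [8]. Keep each input with probability $p=1/\sqrt{3K}$, and then delete one input from each surviving triple. Some resulting set $U$ contains none of these triples and has size

$$n\ge Np-KNp^3=2N/\sqrt{27K}.$$

The theorem is trivial if $n<2$, so assume $n\ge2$.

Take the units of the inputs and pairs in $U$, and set their weights outside $U$ to zero. They form a minimal sequential network on $U$, whose output we call $g$. Set all weights of the remaining units to one, and call their total output $f_0$. The whole network computes $f_0+g$.

Suppose all weights of the smaller network are nonzero. The Jacobian of the full map from weights to coefficients is block triangular, with one diagonal block per unit. Each block is nonsingular:

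- For a pair unit, $\mathbf w\mapsto w_iw_j\mathbf w$ has a smooth local inverse when $w_iw_j\ne0$.
- For any other unit, condition 2 makes its group monomials algebraically independent. Their exponent matrix is then nonsingular, and so is their Jacobian at nonzero weights.

The full map thus has a local holomorphic inverse, so the rational functions $C_k(t)$ are bounded in a complex neighborhood of $f_0+g$. A reduced fraction is unbounded near every zero of its denominator. Hence the least common denominator $q(t)$ does not vanish at $f_0+g$.

It follows that $q(f_0+g)$ is a nonzero polynomial in the coefficients of $g$, of degree at most $\Delta$. The full formulas restrict to those of the smaller network, so this polynomial is a common denominator for them. Theorem 1 gives
$$\Delta\ge2^{n+2}-n^2-3n-4\ge2^n-2.\qquad∎$$

### B. Construction

*Proof of Theorem 4(b).* Divide the inputs into $N/a$ blocks of size $a$, and treat the blocks in order. For the current block $I$, let $R$ be the set of inputs in later blocks. We add units in three stages.

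1. Identify $I$ with a vector space over $\mathbb F_2$. Add a four-input unit for each affine plane, with its four squarefree monomials as its group. Every triple of $I$ lies in exactly one plane. If $y_p$ is the product of the three weights other than $w_p$, then $w_pw_qw_r=y_1y_2y_3y_4/(y_py_qy_r)$. So condition 2 holds.
2. For each pair $\{i,j\}\subseteq I$, add its pair unit with inputs $\{i,j\}\cup R$.
3. For each $i\in I$, and for $j\in R$ in increasing order, add the unit of the pair $\{i,j\}$ with inputs $\{i\}\cup\{l\in R:l\ge j\}$.

The one-input units come last. Each monomial lies in exactly one group and is produced by no later unit, so the network is sequential. Only the first stage uses extra units, and
$$K=N(a-1)(a-2)/24.$$

Regard each stage as a rational map from the current residual cubic to its units and the next residual. In the first two stages the units are solved independently, by formulas of bounded degree.

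In the third stage, different values of $i$ do not interact. For fixed $i$, equation (3) subtracts $\mathbf u\otimes\mathbf u/u(j)$ from the residual matrix $t(i,\cdot,\cdot)$. This is Gaussian elimination, so each $\mathbf u$ is a vector of minors divided by a minor, all of order at most $N$.

Every stage therefore has a common denominator of degree $O(N^3)$. If two rational maps, homogeneous of degree one, have common denominators of degrees $d$ and $d'$, then the first map and their composite have one of degree $(d+1)(d'+1)-1$. There are $3N/a$ stages, so $\Delta\le N^{O(N/a)}$. ∎

## VI. Examples

For the three-input network of [1], the six pivot numerators are

$$t_{113},\qquad t_{133},\qquad t_{112}t_{133}-t_{113}t_{123},\qquad t_{122}t_{133}-t_{123}^2,$$
$$t_{223}t_{113}-t_{123}^2,\qquad t_{233}t_{113}-t_{123}t_{133}.$$

Their degrees sum to $10$, as Theorem 1 requires. The table lists further values. Here $L=\binom{N+3}{3}$ counts all weights of the MLP, including those for the terms of lower degree. The row $N=8$ is the size used in the experiments of [1].

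| $N$ | $N_h$ | $L$ | largest $d_e$ | $\Delta$ |
|---|---|---|---|---|
| 2 | 3 | 10 | 1 | 2 |
| 3 | 6 | 20 | 2 | 10 |
| 4 | 10 | 35 | 5 | 32 |
| 6 | 21 | 84 | 19 | 198 |
| 8 | 36 | 165 | 69 | 932 |
| 16 | 136 | 969 | 12,869 | 261,836 |
| 32 | 528 | 6,545 | 601,080,389 | 17,179,868,060 |

Table. Size and mapping degree of the consecutive network

For a second example, fix $L$ input patterns that determine a cubic polynomial uniquely. The coefficients and the desired outputs are then related by an invertible linear map. When all pivots are nonzero, the quadratic activation coefficients of [1] solve a nonsingular triangular system, and the direct connections supply the affine part. Theorem 2 therefore gives a line of desired output vectors on which exact storage fails at precisely $\Delta$ points.

For a third example, let $N$ be a power of two. In Theorem 4(b), taking $a$ of order $N^{1/3}$ adds $O(N^{5/3})$ units and lowers $\log\Delta$ to $O(N^{2/3}\log N)$. Taking $a=N$ gives polynomial degree with $O(N^3)$ units. The number of weights is unchanged in both cases.

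## VII. Conclusions

Among sequential networks, the cubic mapping of [1] has the fewest hidden units, and it has the smallest mapping degree possible with that many units. This degree is nevertheless exponential in the number of inputs. The same growth appears in the number of failures along a real line and in the length of the exact weights. Extra units can lower the degree without adding weights, but polynomial degree requires $\Omega(N^2/\log^2N)$ of them.

These bounds concern exact mapping. They do not determine the precision needed for a given nonzero error. The two bounds of Theorem 4 also leave a gap.

## References

[1] A. Gopalakrishnan, X. Jiang, M.-S. Chen and M.T. Manry, "Constructive proof of efficient pattern storage in the multi-layer perceptron," *Proc. Asilomar Conference on Signals, Systems and Computers*.

[2] B. Reznick, "Some new canonical forms for polynomials," *Pacific J. Math.*, vol. 266, 2013, pp. 185–220; arXiv:1203.5722.

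[3] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967, pp. 241–245.

[4] E.H. Bareiss, "Sylvester's identity and multistep integer-preserving Gaussian elimination," *Math. Comp.*, vol. 22, 1968, pp. 565–578.

[5] B. Reichstein, "On expressing a cubic form as a sum of cubes of linear forms," *Linear Algebra Appl.*, vol. 86, 1987, pp. 91–122.

[6] J. Hietarinta and C. Viallet, "Singularity confinement and chaos in discrete systems," *Phys. Rev. Lett.*, vol. 81, 1998, pp. 325–328.

[7] R.G. Halburd, "Elementary exact calculations of degree growth and entropy for discrete equations," *Proc. R. Soc. A*, vol. 473, 2017, 20160831.

[8] J. Spencer, "Turán's theorem for k-graphs," *Discrete Math.*, vol. 2, 1972, pp. 183–186.
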